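# A SHORT PROOF OF STRATEGIC IN-CONTEXT LEARNING OF TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Transformer pre-trained on records of repeated play can be asked to solve a new game from its context. The paper *Provable Strategic In-Context Learning of Transformers* states that, in zero-sum games with bandit feedback, this yields a last-iterate duality gap of order $AT^{-1/6}$ plus pre-training errors. Its argument realizes online mirror descent (OMD) through a smooth surrogate objective and an assumed division module. This work gives a shorter proof, starting from the observation that the OMD step has a closed form containing a single minimum. We need no surrogate, division assumption or martingale concentration. We recover the stated bound, without its realizability terms, for architectures of size up to exponential in $T$. We also show that polynomially many pre-training trajectories suffice.

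## 1 INTRODUCTION

In in-context reinforcement learning, a model with frozen weights improves its decisions by reading its interaction history (Laskin et al., 2023). One explanation is that the forward pass can run a learning algorithm and that supervised pre-training finds it (Lin et al., 2024). Shi et al. (2024) carried this explanation over to games, using a sampling rule outside the network to produce the final policy.

The paper *Provable Strategic In-Context Learning of Transformers*, cited below as [P], dispenses with that rule by imitating Euclidean OMD. Its main result, Theorem 4.2, bounds the duality gap of the last policy. The argument uses a penalized objective, the implicit function theorem, multivariate ReLU approximation, exact division, concentration inequalities for bandit estimators, and a Hellinger analysis of the likelihood. This leads to the following question:

**How much of this machinery does in-context game playing require?**

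Our answer has three parts.

1. A bandit loss affects only the action played, so only that action can reach the probability floor. The projection in OMD is therefore one minimum of two numbers. After clearing denominators, a Transformer computes the iterates exactly up to scale.

2. We compare the iterates with the rest point of their own biased mean dynamics. One second-moment recursion then gives the rate $AT^{-1/6}$.

3. Concavity of the logarithm and Pinsker's inequality reduce pre-training to textbook uniform convergence.

The proof also avoids two errors in [P]. Its Appendix B takes $\eta=T^{-5/3}$ and $\beta=T^{-1/3}$. The iterates then travel a total distance of $O(T^{-1/3})$, so they cannot approach a general equilibrium. Moreover, its Lemma B.1 controls a squared Hellinger distance, which is used as if it were the distance itself. We use no lemma of [P].

## 2 RELATED WORKS

**Provable In-context Learning** The division of the proof into realization, pre-training and performance of the expert follows Lin et al. (2024) and Shi et al. (2024). From these works we also take positional coordinates and the device of completing a recursion one token at a time. Clearing denominators is classical. So is comparing a likelihood with a midpoint density (van de Geer, 2000). The VC bound that we quote builds on Goldberg & Jerrum (1995) and Karpinski & Macintyre (1997). Yang et al. (2026) note that it applies to Transformers.

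**Learning in Zero-sum Games** The loss estimator is the implicit exploration estimator of Kocák et al. (2014) and Neu (2015). Cai et al. (2023) combine it with entropy regularization and obtain an expected last-iterate gap of $\tilde O(\sqrt A\,T^{-1/6})$. Our recursion has the same outline as theirs. Fiegel et al. (2025; 2026) reach $\tilde O(T^{-1/4})$ with entropy and log-barrier updates. These results do not cover the Euclidean update of [P]. The idea of absorbing the estimator's bias into the comparison point appears, for derivative-free gradient play, in Drusvyatskiy et al. (2022).

## 3 PRELIMINARY

### 3.1 TWO-PLAYER ZERO-SUM GAME

A game is a matrix $G\in[0,1]^{A\times A}$ with $A\ge2$, played for $T\ge2$ rounds. In round $t$ the players independently draw $a_t\sim x_t$ and $b_t\sim y_t$. Each sees its own action and a payoff $r_t\in[0,1]$ of conditional mean $G_{a_tb_t}$. The duality gap of $z=(x,y)$ is
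$$\operatorname{Gap}(z)=\max_{x',y'}\big(x^\top Gy'-x'^\top Gy\big)\in[0,1].$$
It is $1$-Lipschitz in $\|\cdot\|_1$. Unmarked norms are Euclidean norms or operator norms.

**Online Mirror Descent** Let $\gamma=1/(AT^2)$, and let $\Omega$ be the set of probability vectors with all entries at least $\gamma$. From any fixed $x_1\in\Omega$, the $x$-player updates
$$x_{t+1}=\Pi_\Omega(x_t-\eta g_t),\qquad g_t=\frac{r_t}{x_{t,a_t}+\beta}\,e_{a_t}+\lambda x_t, \tag{1}$$
where $\Pi_\Omega$ is Euclidean projection. The $y$-player does the same with loss $1-r_t$.

This is the algorithm of [P], whose $\eta$ and $\epsilon$ are our $2\eta$ and $\lambda$. The signs in [P] are inconsistent. We follow its gap and its regularized payoff $x^\top Gy+\frac\lambda2\|x\|^2-\frac\lambda2\|y\|^2$, in which $x$ minimizes and the gradient contains $+\lambda x$.

For unequal action sets, use each player's own number of actions in $\Omega$ and in Appendix A, and the larger number elsewhere.

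### 3.2 IN-CONTEXT LEARNING

A trajectory is generated by drawing $G$ from a prior $\Lambda$ and letting both players run (1). The $x$-player's history is $D_t=(a_s,r_s)_{s\le t}$. Given $D_{t-1}$, the expert label $\bar a_t$ has law $x_t$.

Write $\pi_{\theta,t}$ for the policy that a model $\theta$ outputs on $D_{t-1}$. Pre-training chooses $\hat\theta\in\Theta_x$ to maximize the average of $\sum_{t\le T}\log\pi_{\theta,t}(\bar a_t)$ over $n$ independent trajectories. The $y$-player is trained separately over $\Theta_y$.

Let $\hat z_T$ be the pair of trained policies at round $T$ of a fresh trajectory. Its gap is measured in the game that generated that trajectory.

### 3.3 ALGORITHMS INDUCED BY TRANSFORMERS

**Transformer Components** We use the model of [P]. It has tokens $h_i\in\mathbb R^d$ and $L$ layers with $M$ heads. With $\sigma(s)=\max\{s,0\}$, a self-attention layer and a masked attention layer respectively add to $h_i$
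$$\sum_{m\le M}\sigma\Big(\tfrac{\langle K_mh_i,Q_mh_i\rangle}{\sqrt d}\Big)V_mh_i
\qquad\text{and}\qquad
\sum_{m\le M}\frac1i\sum_{j\le i}\sigma\Big(\tfrac{\langle K_mh_i,Q_mh_j\rangle}{\sqrt d}\Big)V_mh_j .$$
Each is followed by an MLP $h\mapsto h+W_1\sigma(W_2h)$ of width $d'$.

The norm of an attention layer is $\max_m\{\|K_m\|,\|Q_m\|\}+\sum_m\|V_m\|$, plus $1$ for the identity output map of self-attention. The norm of an MLP is $\|W_1\|+\|W_2\|$. The largest of these is $\|\theta\|$.

**Embedding Mappings** Token $t$ is
$$h_t=(e_{a_{t-1}},\,r_{t-1},\,t,\,1,\,R,\,0,\dots,0),$$
with the first two blocks zero when $t=1$. Here $R\ge d$ is a fixed constant, large enough to keep the weights in Appendix A small. Unlike the construction in [P], we do not supply the iterate $x_t$ as an input. The policy $\pi_{\theta,t}$ is the softmax of $A$ fixed, initially zero coordinates of the $t$-th output token, called the logits.

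## 4 MAIN RESULTS

### 4.1 REALIZING OMD WITH TRANSFORMERS

The obstacle identified in [P] is the projection onto $\Omega$. For the vectors arising in (1), the projection is explicit: mix with the uniform policy, take some mass from the action played, and share it equally among the others. The only approximation left is a logarithm in one variable, which undoes the softmax.

**Theorem 4.1** *Let $\eta,\lambda>0$, $\eta\lambda\le1$ and $0<\beta\le1$. For each integer $k\ge1$ there is a Transformer $\theta^\circ$ with*
$$d=O(A),\qquad L=O(T),\qquad M=O\big(Ak+\log(1/\beta)\big),\qquad\|\theta^\circ\|\le3$$
*and zero MLP weights such that, for every history, every $t\le T$ and every action $a$,*
$$|\log\pi_{\theta^\circ,t}(a)-\log x_{t,a}|\le\kappa:=\frac{\log^2(2AT^2)}{8k^2T^2}.$$

**Remark 4.1** *For $0<\epsilon\le1$, the choice $k=\lceil(1+\log 2A)/\sqrt\epsilon\rceil$ gives $\|\pi_{\theta^\circ,t}-x_t\|\le e^\kappa-1\le\epsilon$. Theorem 4.1 of [P] has error $\epsilon+\eta A$ and uses $O(c(A)\epsilon^{-2}\log(1/\epsilon))$ heads besides its division module. Our $O(\log(1/\beta))$ heads take the place of that module.*

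### 4.2 IN-CONTEXT LEARNING CAPABILITY IN ZERO-SUM GAME

The statement in [P] leaves the parameters of OMD unspecified. We take
$$\eta=T^{-3/4},\qquad\beta=\frac{T^{-1/4}}{4A},\qquad\lambda=AT^{-1/6}. \tag{2}$$

**Definition 4.1 (Covering number)** *The number $\operatorname{ncov}(\rho)$ is the least size of a subset of $\Theta_x$ that approximates the log-probabilities of every member of $\Theta_x$ within $\rho$, uniformly over rounds, histories and actions.*

**Theorem 4.2** *Take the architecture of Theorem 4.1 with $k=1$, or any enlargement of it, and put $N=\max\{d,d',L,M\}$. Let $\Theta_x$ and $\Theta_y$ consist of all its weights of norm at most $F$, where $F\ge3$. With probability at least $1-\delta$ over the pre-training data,*
$$\mathbb E\operatorname{Gap}(\hat z_T)=O\Big(AT^{-1/6}+N^6\Big(\frac{\log(2/\delta)}{n}\Big)^{1/4}\Big). \tag{3}$$
*Consequently, whenever $N=O(A\,2^{T/30})$,*
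$$\mathbb E\operatorname{Gap}(\hat z_T)=O\Big(AT^{-1/6}+\sqrt{\log(AT/\delta)}\,T^{-7/12}+\frac{\log(\operatorname{ncov}(1/n)/\delta)}{n}\Big). \tag{4}$$

Inequality (4) is the bound of Theorem 4.2 of [P] with three nonnegative terms removed: $T^{-1/2}\|z^*-z_0\|^2$, $\sqrt{\epsilon_{\rm real}T}$ and $\epsilon_{\rm real}$.

**Remark 4.2** *The basic architecture has $N=O(A+T)$, so (3) requires only polynomially many trajectories. This is much stronger than (4), whose covering term is at least one until $n$ is exponential in $T$ (Lemma B.3).*

**Remark 4.3** *For architectures beyond the stated exponential size we prove only (3). No accuracy demanded in [P] requires such an architecture. The theorem is trivial unless $\lambda\le1/8$, and then $k=1$ already gives $e^\kappa-1\le\eta$. This meets the tolerance $\epsilon+\eta A$ for every $\epsilon>0$.*

## 5 CONCLUSION

The in-context guarantee for zero-sum games follows from an explicit projection, a second-moment recursion and uniform convergence. It holds without a division module or a realizability assumption. We have not treated the extension to Markov games in [P].

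## REFERENCES

[P] Anonymous. Provable strategic in-context learning of Transformers. Manuscript.

M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng. Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. *NeurIPS*, 2023.

D. Drusvyatskiy, M. Fazel, and L. Ratliff. Improved rates for derivative free gradient play in strongly monotone games. *CDC*, 2022.

C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*, 2025.

C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet. Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242, 2026.

P. Goldberg and M. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

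M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *JCSS*, 54, 1997.

T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.

M. Laskin et al. In-context reinforcement learning with algorithm distillation. *ICLR*, 2023.

L. Lin, Y. Bai, and S. Mei. Transformers as decision makers: Provable in-context reinforcement learning via supervised pretraining. *ICLR*, 2024.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

C. Shi, K. Yang, J. Yang, and C. Shen. Transformers as game players: Provable in-context game-playing capabilities of pre-trained models. arXiv:2410.09701, 2024.

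S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

C. Yang, N. Srebro, and Z. Li. Tight sample complexity of Transformers. arXiv:2606.09731, 2026.

## A PROOF OF THEOREM 4.1

**Lemma A.1** *Let $x\in\Omega$ and $w=(1-\eta\lambda)x+\eta\lambda\mathbf 1/A$. After action $a$ and loss $r$, the update (1) returns*
$$x^+=w-\mu\Big(e_a-\frac{\mathbf 1}{A}\Big),\qquad \mu=\min\Big\{\frac{\eta r}{x_a+\beta},\ \frac{A}{A-1}(w_a-\gamma)\Big\}.$$

**Proof:** Since $w\in\Omega$, we have $\mu\ge0$ and $x^+\in\Omega$. Put $s=\eta r/(x_a+\beta)$. Up to a multiple of $\mathbf 1$, the vector $x-\eta g-x^+$ equals $-(s-\mu)e_a$. Hence, for $x'\in\Omega$,
$$\langle x-\eta g-x^+,\,x'-x^+\rangle=-(s-\mu)(x'_a-x^+_a)\le0,$$
because either $\mu=s$, or $\mu<s$ and $x_a^+=\gamma$. This inequality characterizes the projection. $\square$

**Proof:** [Proof of Theorem 4.1]

**Step 1: Available operations.** For any fixed vectors $\alpha_m$ and matrices $U_m$, one self-attention layer performs
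$$h\mapsto h+\sum_m\sigma(\langle\alpha_m,h\rangle)\,U_mh .$$
Indeed, put $\rho=\sqrt{d/R}$ and take $K_mh=Re_1$, $Q_mh=\rho\langle\alpha_m,h\rangle e_1$ and $V_m=U_m/\sqrt R$. Here $K_m$ just reads a coordinate, so the layer has norm at most $3$ for large $R$.

The token contains the constant $1$, and $s=\sigma(s)-\sigma(-s)$. Therefore $O(1)$ heads can apply an affine map, multiply a vector by a scalar, or form $\min\{s,s'\}=s-\sigma(s-s')$. With $A$ heads we can read $X_a=\langle e_a,X\rangle$. With $O(p)$ heads we can evaluate a continuous piecewise linear function of one variable with $p$ pieces.

A token can also read its predecessor. For $j\le i$,
$$\sigma(j-i+2)-2\sigma(j-i+1)=\mathbb I\{j=i-1\}.$$
Taking $Kh_i=(R,\rho(c-i),0,\dots)$ and $Qh_j=(\rho j,R,0,\dots)$ gives the score $\sqrt R\,(j-i+c)$. So two masked heads, with values scaled by $1/\sqrt R$, copy $1/i$ times a block of token $i-1$ into an empty block of token $i$. Their layer has norm at most $3$ for large $R$. We then multiply by the position $i$.

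**Step 2: One update.** Say that $X$ *represents* $x$ if $X=Zx$ with $Z\in[1,2]$. Given such an $X$ and the observation $(e_a,r)$, compute
$$Z=\mathbf 1^\top X,\qquad W=(1-\eta\lambda)X+\eta\lambda Z\mathbf 1/A,\qquad J=X_a+\beta Z,$$
$$Y=JW-\min\Big\{\eta rZ^2,\ \frac{A}{A-1}J(W_a-\gamma Z)\Big\}\Big(e_a-\frac{\mathbf 1}A\Big).$$
By Lemma A.1, $Y=Sx^+$ with $S=JZ\in[\beta,8]$.

Let $\psi$ interpolate $1/s$ linearly between consecutive powers of two covering $[\beta,8]$. Convexity and monotonicity of $1/s$ give $1\le s\psi(s)\le2$ there. Thus $\psi(S)Y$ represents $x^+$ exactly. This step takes $O(1)$ layers, $O(A)$ coordinates and $O(A+\log(1/\beta))$ heads.

**Step 3: All updates.** Give each token a block $X$. The operation $X\mapsto X+\sigma(2-t)(x_1-X)$ resets token $1$ to $x_1$ and changes no other token. Apply it once, and then repeat the following pass $T-1$ times: read the predecessor's $X$, apply Step 2, store the result in $X$, clear the working coordinates, and reset token $1$. By induction, after $j$ passes every token $t\le j+1$ represents $x_t$.

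**Step 4: The output.** All entries of $X$ now lie in $[\gamma,2]$. Let $\varphi$ be the piecewise linear interpolant of $\log$ on this interval at the points $\gamma e^{j\tau}$, $0\le j\le kT$, where $\tau=\log(2/\gamma)/(kT)$.

A point $s$ between two adjacent knots equals $\mathbb Ee^\xi$ for a random variable $\xi$ supported on their logarithms, and $\varphi(s)=\mathbb E\xi$. Jensen's inequality and Hoeffding's lemma give
$$0\le\log s-\varphi(s)\le\tau^2/8=\kappa .$$
Up to a constant, $\varphi$ is a linear combination of $kT$ ReLUs. So $T$ self-attention layers with $O(Ak)$ heads write $\varphi(X_a)$ into the logits. The softmax cancels $Z$ and leaves an error of at most $\kappa$ in each log-probability. $\square$

## B PROOF OF THEOREM 4.2

**Proof:** [Proof of Theorem 4.2] The gap is at most one, so we assume throughout this appendix that $\lambda=AT^{-1/6}\le1/8$. With $z_T=(x_T,y_T)$,
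$$\mathbb E\operatorname{Gap}(\hat z_T)\le\mathbb E\|\hat z_T-z_T\|_1+\mathbb E\operatorname{Gap}(z_T).$$
Apply Lemma B.1 to each player with confidence $\delta/2$, and Lemma B.2 to the last term. Since $\sqrt{T\kappa}=O(\log(AT)/\sqrt T)$, this proves (3).

If $n\le2^{T-2}$, the last term of (4) is at least one by Lemma B.3, so (4) holds. Otherwise, $A^6\le T$ gives
$$N^6n^{-1/4}=O\big(T\,2^{T/5-T/4}\big)=O(T^{-7/12}),$$
and (4) follows from (3). $\square$

**Lemma B.1** *With probability at least $1-\delta$,*
$$\mathbb E\|\pi_{\hat\theta,T}-x_T\|_1\le2\sqrt{T\kappa}+O\big(N^6(\log(2/\delta)/n)^{1/4}\big).$$

**Proof:** Write $\mathbb E_n$ for the sample average, and set
$$f_\theta=\sum_{t\le T}\log\frac{x_{t,\bar a_t}+\pi_{\theta,t}(\bar a_t)}{2x_{t,\bar a_t}}.$$
The class contains $\theta^\circ$, with unused weights set to zero. Concavity of the logarithm and optimality of $\hat\theta$ give
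$$2\,\mathbb E_nf_{\hat\theta}\ge\mathbb E_n\sum_t\log\frac{\pi_{\hat\theta,t}(\bar a_t)}{x_{t,\bar a_t}}\ge\mathbb E_n\sum_t\log\frac{\pi_{\theta^\circ,t}(\bar a_t)}{x_{t,\bar a_t}}\ge-T\kappa .$$
For every $\theta$, Pinsker's inequality gives
$$-\mathbb Ef_\theta=\sum_t\mathbb E\,\mathrm{KL}\Big(x_t\,\Big\|\,\frac{x_t+\pi_{\theta,t}}2\Big)\ge\frac18\,\mathbb E\|\pi_{\theta,T}-x_T\|_1^2 .$$
Therefore
$$\mathbb E\|\pi_{\hat\theta,T}-x_T\|_1^2\le4T\kappa+8\sup_\theta(\mathbb E_n-\mathbb E)f_\theta .$$

To bound the supremum, regard the numbers $x_{t,\bar a_t}$ as part of the sample, and note that $A,T\le N$. The event $\{f_\theta>s\}$ compares a product of $T$ ratios with $e^s$. It has $O(N^4)$ parameters $(\theta,e^s)$, and a forward pass decides it in $O(N^5)$ operations. By Lemma C.1, these events have VC dimension $O(N^{18})$.

All $f_\theta$ take values in a common interval of length $T\log(2/\gamma)=O(N^2)$. Integrating Lemma C.2 over $s$ in this interval bounds the supremum by $O\big(N^{11}\sqrt{\log(2/\delta)/n}\big)$. Taking square roots finishes the proof. $\square$

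**Lemma B.2** *For every game, OMD with the parameters (2) satisfies $\mathbb E\operatorname{Gap}(z_T)=O(AT^{-1/6})$.*

**Proof:** Let $a$ index the coordinates of $x$, let $b$ index those of $y$, and let $i$ index both. The loss vector $\ell(z)=(Gy,\mathbf 1-G^\top x)$ satisfies
$$\langle\ell(z),z\rangle=1,\qquad\operatorname{Gap}(z)=1-\min_a\ell_a(z)-\min_b\ell_b(z). \tag{5}$$
Let $g_t$ now denote the two players' stacked directions. Its conditional mean is $H(z_t)$, where
$$H_i(z)=\ell_i(z)+\lambda z_i-\frac{\beta\,\ell_i(z)}{z_i+\beta}.$$

**Step 1: The rest point.** By Brouwer's theorem, $z\mapsto\Pi_{\Omega\times\Omega}(z-H(z))$ has a fixed point $z^\circ$ in $\Omega\times\Omega$. Thus
$$\langle H(z^\circ),z-z^\circ\rangle\ge0\qquad\text{for all }z\in\Omega\times\Omega. \tag{6}$$
Put $\ell^\circ=\ell(z^\circ)$. For any pair of policies $z'$, apply (6) to $z=(1-T^{-2})z'+\gamma\mathbf 1$. This gives
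$$1-2A\beta\le\langle H(z^\circ),z^\circ\rangle\le\langle H(z^\circ),z\rangle\le\langle\ell^\circ,z'\rangle+2T^{-2}+2\lambda .$$
Minimizing over $z'$ shows that $\operatorname{Gap}(z^\circ)\le4\lambda\le\frac12$.

By (5), one player has all its losses at $z^\circ$ at least $\frac14$. Exchanging the players replaces $G$ by $\mathbf 1\mathbf 1^\top-G^\top$, so we may assume that $\ell^\circ_b\ge\frac14$ for all $b$.

**Step 2: The drift.** Fix $z\in\Omega\times\Omega$, write $\ell=\ell(z)$, and set
$$\Delta=z-z^\circ,\qquad v=\ell-\ell^\circ,\qquad s=\ell+\ell^\circ,\qquad u_i=\frac{\Delta_i}{z_i+z_i^\circ+2\beta}\in(-1,1).$$
The game is zero-sum, so $\langle v,\Delta\rangle=0$. Hence $\langle H(z)-H(z^\circ),\Delta\rangle=\lambda\|\Delta\|^2-\beta\sum_iB_i$, where
$$B_i=\ell_i\frac{2u_i}{1+u_i}-\ell_i^\circ\frac{2u_i}{1-u_i}\le2u_iv_i-s_iu_i^2 .$$
Here we applied $2u/(1+u)\le2u-u^2$ at $u=\pm u_i$.

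For the $y$-player, this gives $B_b\le2u_bv_b-u_b^2/4$. For the $x$-player, maximize over $u_a$ and use Cauchy–Schwarz, reading $0/0$ as $0$:
$$B_a\le\frac{v_a^2}{s_a}=\frac{(\sum_bG_{ab}\Delta_b)^2}{\sum_bG_{ab}(y_b+y_b^\circ)}\le\sum_b\frac{\Delta_b^2}{y_b+y_b^\circ}\le\sum_b(u_b\Delta_b+2\beta).$$
Summing over both players,
$$\sum_iB_i-2A^2\beta\le\sum_b\Big(u_b(A\Delta_b+2v_b)-\frac{u_b^2}4\Big)\le\sum_b(A\Delta_b+2v_b)^2\le2A^2\|\Delta\|^2 .$$
The last step uses $2|v_b|=\big|\sum_a(2G_{ab}-1)\Delta_a\big|\le\sqrt A\,\|x-x^\circ\|$. Since $2A^2\beta\le\lambda/2$, adding (6) yields
$$\langle H(z),z-z^\circ\rangle\ge\frac\lambda2\|z-z^\circ\|^2-2A^2\beta^2 . \tag{7}$$

**Step 3: The recursion.** We have
$$\mathbb E\big[\|g_t\|^2\mid z_t\big]\le2\sum_i\frac{z_{t,i}}{(z_{t,i}+\beta)^2}+4\lambda^2\le\frac{2A}\beta .$$
Put $E_t=\mathbb E\|z_t-z^\circ\|^2$. Projection is nonexpansive, so (7) gives
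$$E_{t+1}\le\mathbb E\|z_t-z^\circ-\eta g_t\|^2\le(1-\eta\lambda)E_t+4\eta A^2\beta^2+2\eta^2A/\beta .$$
Using $E_1\le4$ and (2),
$$E_T\le4e^{-\eta\lambda(T-1)}+\frac{4A^2\beta^2}\lambda+\frac{2\eta A}{\beta\lambda}\le4e^{-T^{1/12}}+9AT^{-1/3}.$$
Therefore $\mathbb E\operatorname{Gap}(z_T)\le4\lambda+\sqrt{2AE_T}=O(AT^{-1/6})$. $\square$

**Lemma B.3** *For every $n\ge1$, $\log\operatorname{ncov}(1/n)\ge2^{T-2}$.*

**Proof:** Use one head in each of $T$ self-attention layers, and set all other weights to zero. Let $K=Q$ project onto the coordinate that initially holds $R$.

In the first $T-1$ of these layers take $V=K$. Each sends that coordinate from $q$ to $q+q^3/\sqrt d\ge q^2$. In the last layer, let $V$ send $c$ times the coordinate to the first logit, where $c\in[0,1]$. All these models have norm at most $3$.

As $c$ varies, $\log\pi(1)-\log\pi(2)$ takes every value in $[0,2^{2^T}]$. One element of a $1/n$-cover accounts for an interval of length at most $4$. Hence $\operatorname{ncov}(1/n)\ge2^{2^T-2}$. $\square$

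## C AUXILIARY LEMMAS

The following two textbook results are used only in Lemma B.1.

**Lemma C.1 (Theorem 8.14 of Anthony & Bartlett (1999))** *Consider a family of sets indexed by $p$ real parameters. Suppose that an algorithm decides membership, given the parameters and the point, in at most $q$ arithmetic operations, exponentiations and comparisons of real numbers. Then the family has VC dimension $O(p^2q^2)$.*

**Lemma C.2 (Theorem 6.8 of Shalev-Shwartz & Ben-David (2014))** *Consider a family of sets of VC dimension $V$ and $n$ independent samples from a common law. With probability at least $1-\delta$, the empirical frequency of every set in the family is within $O\big(\sqrt{(V+\log(2/\delta))/n}\big)$ of its probability.*
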